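# The Worst-Case Exponent of Large Neighborhood Self-Regular Predictor-Corrector IPMs for LO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The self-regular predictor-corrector (SR-PC) algorithm of Salahi and Terlaky for linear optimization (LO) combines a large neighborhood of the central path with search directions of barrier degree $q=1+\beta\log n$, where $0\le\beta\le1$. Its known iteration bound is $\mathcal O(n^{1-\beta/2}\log n\log\frac n\epsilon)$. We show that for every fixed $\beta<1$ the true exponent of $n$ is $1/(1+\beta)$. The neighborhood parameter is fixed, and runs start on the boundary of the neighborhood, where the predictor steps end. We prove that $\mathcal O(n^{1/(1+\beta)}\sqrt{\log n})$ iterations always halve the duality gap. Conversely, for every $\delta\in(0,1)$, all large $n$ and all $\beta\le1-\delta$, we construct a problem and a starting point for which $n^{1/(1+\beta)-\delta}$ iterations do not halve it. For example, if $q=1+\frac12\log n$, then the known exponent $3/4$ can be lowered to $2/3$ and no further. The construction places rapidly oscillating slacks on a Cantor set. In the gaps of this set, the longest predictor step spends the room that is needed to pass the oscillations quickly.

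**Keywords:** Linear Optimization, Predictor-Corrector Method, Self-Regular Proximity Function, Barrier Degree, Iteration Lower Bound.

## 1 Introduction

The polynomial iteration bounds for interior point methods (IPMs) go back to Karmarkar [5], and an account of the primal-dual theory can be found in [13]. Much less is known about when these bounds are attained. We study this question for the linear optimization (LO) problem

$$(P)\qquad \min\{c^Tx: Ax=b,\ x\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has full row rank, and its dual

$$(D)\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

Both problems are assumed to be strictly feasible.

The predictor-corrector algorithm of Mizuno, Todd and Ye [6] halves the duality gap in $\mathcal O(\sqrt n)$ iterations in a small neighborhood of the central path. In a large neighborhood, the classical first order directions give $\mathcal O(n)$, see Potra [9]. Better bounds come from other directions, such as those of Ai and Zhang [1] and the self-regular (SR) directions of Peng, Roos and Terlaky [7]. Peng, Terlaky and Zhao [8] obtained $\mathcal O(\sqrt n\log n)$ with an SR corrector of barrier degree $1+\log n$. Salahi and Terlaky [11] kept the neighborhood and allowed any degree $q=1+\beta\log n$ with $0\le\beta\le1$. Their Algorithm SR-PC has the bound $\mathcal O(n^{1-\beta/2}\log n\log\frac n\epsilon)$. We know of no later improvement for the intermediate degrees.

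The closest lower bound that we know is due to Todd and Ye [12]. They showed that a broad class of long-step primal-dual methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi and Terlaky [4] bent the central path by repeating constraints. Allamigeon et al. [2, 3] obtained exponential lower bounds over a very large range of the gap. These last results count the line segments needed to follow the central path. Such a count cannot give an exponent above $1/2$ for halving the gap, because $\mathcal O(\sqrt n)$ segments always suffice.

In this paper we show that, for a fixed neighborhood parameter and fixed $\beta\in[0,1)$, the worst-case number of iterations that Algorithm SR-PC needs to halve the gap from a boundary point of its neighborhood is

$$n^{\frac1{1+\beta}+o(1)}.$$

For $0<\beta<1$ this exponent lies strictly between $1/2$ and the exponent $1-\beta/2$ of [11].

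The main result is the lower bound. Informally, it works as follows. The neighborhood can be written as a budget $\sum_iW_i=\mathcal O(n)$, where the load $W_i$ is large when $x_is_i$ is small. The corrector raises a product with load $W$ at a relative rate of about $W^\beta$. Under steps of size $\alpha$, a slack that oscillates with frequency $\sqrt n$ lowers its product at a rate of about $\alpha n$. If this coordinate could use the whole budget, only $n^{1-\beta}$ iterations would be forced, which is at most $\sqrt n$ for $\beta\ge1/2$.

However, the longest predictor step spends at once whatever the corrector has freed. We place the oscillations on a Cantor set and fill its gaps with repeated constraints, which absorb the freed budget and release it slowly. The oscillating coordinates then never obtain a load above $n^{1/(1+\beta)}$. The use of polygons with many sides goes back to Powell [10] and to [12], and the use of repeated constraints is taken from [4].

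Section 2 recalls the algorithm, and Section 3 proves the upper bound. The hard problems are built in Section 4 and analyzed in Section 5. Section 6 contains concluding remarks.

We use the following notation. Products, quotients and powers of vectors are componentwise, $e$ is the all-one vector, $\mu_g=x^Ts/n$, and $L=\log n$. We write $X\lesssim Y$ if $X\le CY$, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. Constants $C$ and terms $o(1)$ are uniform in everything except the neighborhood parameter $\tau$ and, from Section 4 on, the number $\delta$. Throughout, $n$ is sufficiently large in terms of these parameters.

## 2 The SR Neighborhood and Algorithm SR-PC

Fix $\tau\ge2$. The proximity function and the neighborhood of [11] are

$$\Phi(x,s,\mu)=\frac{e^Tv^2-n}{2}+\frac{e^Tv^{-L}-n}{L},\qquad v=\sqrt{\frac{xs}{\mu}},$$

$$\mathcal N=\Big\{(x,s)\text{ strictly feasible}:\ \Phi(x,s,\mu_g)\le\frac{n^\tau-n}{L}\Big\}.$$

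A *boundary point* is a point of $\mathcal N$ at which equality holds. The search directions solve

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu^{\frac{q+1}2}(xs)^{\frac{1-q}2}-xs. \tag{1}$$

> **One iteration of Algorithm SR-PC [11]**
>
> **Corrector step.** Let $\mu^*$ minimize $\Phi(x,s,\cdot)$. Solve (1) with $\mu=\mu^*$, and take the step $\alpha_c$ that minimizes $\Phi(x+\alpha\Delta x,s+\alpha\Delta s,\mu^*)$.
>
> **Predictor step.** Solve (1) with $\mu=0$, and find the largest step $\alpha_p$ that stays in $\mathcal N$. Take this affine scaling step if it passes an acceptance test. Otherwise take the longest SR step for a certain target $\mu^t$.

We need only one property of the test. It is passed whenever $\alpha_p\ge\alpha_3^*$, where

$$\alpha_3^*\lesssim\frac1{\|v-v^{-1}\|\,L\,n^{(1-\beta)/2}},\qquad v=\sqrt{\frac{xs}{\mu^t}},\qquad \mu^t\le\exp(-2)\mu_g;$$

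see [11, Theorem 4.2, Lemmas 3.1 and 3.10]. Since $\|v-v^{-1}\|^2\ge\|v\|^2-2n\ge n$, we have

$$\alpha_3^*\lesssim n^{-(1-\beta/2)}L^{-1}\le n^{-1/(1+\beta)}L^{-1}. \tag{2}$$

Let $\theta=\exp\big(-\frac{2(\tau-1)L}{L+2}\big)$, so that $1\lesssim\theta\le\frac12$. Define

$$u=\frac{xs}{\theta\mu_g},\qquad W=u^{-L/2},\qquad \rho=u^{-\frac{q+1}2}=\frac{W^\beta}{u},\qquad R=\sum_iW_i\rho_i .$$

We call $W_i$ the *load* of coordinate $i$. Note that $\sum_iu_i=n/\theta$.

**Lemma 2.1** *A strictly feasible point lies in $\mathcal N$ if and only if $\sum_iW_i\le n/\theta$. Equality characterizes the boundary points, and at these points $\mu^*=\theta\mu_g$. In $\mathcal N$ we have*

$$u_i\ge\exp(-3),\qquad \rho_i\lesssim W_i^\beta\le1+\rho_i,\qquad \bar\rho:=\frac\theta n\sum_iu_i\rho_i\le\theta^{1-\beta}\le1 .$$

**Proof:** The description of $\mathcal N$ and of its boundary follows from $\theta^{1+L/2}=n^{1-\tau}$. The minimizer $\mu^*$ is determined by $e^Tv^2=e^Tv^{-L}$, and at a boundary point this holds for $v^2=u$. The bound $W_i\le n/\theta$ gives $u_i\ge\exp(-2)\theta^{2/L}\ge\exp(-3)$, and hence $\rho_i\lesssim W_i^\beta$. We have $W_i^\beta\le\rho_i$ if $u_i\le1$, and $W_i^\beta\le1$ otherwise. Finally, $\sum_iu_i\rho_i=\sum_iW_i^\beta\le n\theta^{-\beta}$ by concavity. □

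Let $\gamma=1$ for a corrector step from a boundary point, and $\gamma=0$ for an affine scaling step. With $h=\Delta x/x$ and $\bar h=\Delta s/s$, the last equation of (1) becomes

$$h+\bar h=f:=\gamma\rho-e .$$

Let $\langle a,a'\rangle_u=\sum_iu_ia_ia_i'$. By the first two equations of (1), $h$ is the orthogonal projection of $f$ onto $\{\Delta x/x:A\Delta x=0\}$ in this inner product. In particular,

$$\|h\|_u^2+\|\bar h\|_u^2=\|f\|_u^2\lesssim n+\sum_iW_i^{2\beta}. \tag{3}$$

After a step of size $\alpha$ we have

$$\frac{\mu_g(\alpha)}{\mu_g}=1-\alpha+\alpha\gamma\bar\rho,\qquad \frac{u_i(\alpha)}{u_i}=1+\frac{\alpha\gamma(\rho_i-\bar\rho)+\alpha^2h_i\bar h_i}{1-\alpha+\alpha\gamma\bar\rho}. \tag{4}$$

Thus neither step increases the gap. The longest affine scaling step ends at a boundary point, unless $h\bar h=0$, in which case it solves the problem.

## 3 An Improved Iteration Bound

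In this section $0\le\beta\le1$, and we consider one iteration that starts at a boundary point.

### 3.1 The Corrector Step

Let $\phi(\alpha)=\Phi(x+\alpha\Delta x,s+\alpha\Delta s,\mu^*)$ and $D=\phi(0)-\phi(\alpha_c)$. Since $\Delta x^T\Delta s=0$, the function $\phi$ is an affine function plus $\frac1L\sum_i\widetilde W_i(\alpha)$, where

$$\widetilde W_i(\alpha)=W_i\big((1+\alpha h_i)(1+\alpha\bar h_i)\big)^{-L/2}.$$

Each $\widetilde W_i$ is log-convex. Some $f_i$ is negative, so the feasible positive steps are bounded, and $\phi$ tends to infinity at their supremum.

**Lemma 3.1** *At a boundary point $R\ge n/\theta$. With $G=\max_i\max\{|h_i|,|\bar h_i|\}$ and $H=\sum_iW_i(h_i^2+\bar h_i^2)$, we have*

$$\alpha_c\gtrsim\frac1L\min\Big\{\frac1G,\frac RH\Big\},\qquad LD\gtrsim R\min\Big\{\frac1G,\frac RH\Big\}.$$

**Proof:** By Jensen's inequality, $R=\sum_iW_i^{1+\beta+2/L}\ge n\theta^{-1-\beta}$. Hence $\sum_iu_i\rho_i\le\theta R\le R/2$. Using $\sum_iu_i=\sum_iW_i$, we get

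$$\phi'(0)=\frac12\sum_i(u_i-W_i)(\rho_i-1)=\frac12\Big(\sum_iu_i\rho_i-R\Big)\le-\frac R4 .$$

For $0\le\alpha\le1/(LG)$ we have $\widetilde W_i(\alpha)\lesssim W_i$, and differentiating twice gives $\phi''(\alpha)\lesssim LH$. Therefore $\phi'\le-R/8$ on an interval $[0,\alpha_0]$ with $\alpha_0\asymp L^{-1}\min\{1/G,R/H\}$. Both claims follow by convexity. □

The exact line search may increase individual loads. The next lemma shows that it cannot create a large load without freeing a comparable part of the budget.

**Lemma 3.2** *Let $M=\max_iW_i$, and let $W^c$ be the load vector after the corrector step. Then*

$$\frac n\theta-\sum_iW_i^c\gtrsim\min\{n,LD\},\qquad \max_iW_i^c\lesssim\min\{n,M+LD\}.$$

**Proof:** Put $S=\sum_iW_i^c$. At the corrected point, the minimum of $\Phi$ over $\mu$ equals

$$\Big(\frac12+\frac1L\Big)\Big(\frac n\theta\Big(\frac{\theta S}{n}\Big)^{\frac2{L+2}}-n\Big).$$

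This is at most $\phi(\alpha_c)=(\frac12+\frac1L)(\frac n\theta-n)-D$. Hence $S\le\frac n\theta\exp(-\theta LD/n)$, which proves the first claim and the bound $W_i^c\lesssim n$.

Since $\phi'(\alpha_c)=0$, we can write

$$LD=\sum_i\big(W_i-\widetilde W_i(\alpha_c)+\alpha_c\widetilde W_i'(\alpha_c)\big),$$

and every term is nonnegative by convexity. Log-convexity gives

$$\alpha_c\widetilde W_i'(\alpha_c)\ge\widetilde W_i(\alpha_c)\log\frac{\widetilde W_i(\alpha_c)}{W_i}.$$

So if $\widetilde W_i(\alpha_c)\ge\exp(2)W_i$, then the $i$th term is at least $\widetilde W_i(\alpha_c)$. Thus $\widetilde W_i(\alpha_c)\le\max\{\exp(2)M,LD\}$. Finally, $W_i^c\le\widetilde W_i(\alpha_c)$ because the gap has not increased. □

### 3.2 The Predictor Step

**Theorem 3.3** *In an iteration that starts at a boundary point, $\alpha_p\gtrsim n^{-1/(1+\beta)}L^{-1/2}$, and the affine scaling step is accepted.*

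**Proof:** First consider the point at which the corrector starts, and let $\sigma=\|f\|_u$. By Lemmas 2.1 and 3.1, $\sum_iW_i^{1+\beta}\le n/\theta+R\le2R$. Together with (3) and the power mean inequality, this gives

$$M\lesssim R^{\frac1{1+\beta}},\qquad \sigma^2\lesssim n\Big(\frac Rn\Big)^{\frac{2\beta}{1+\beta}},\qquad Y:=\frac R{M\sigma}\gtrsim n^{\frac12-\frac1{1+\beta}}.$$

Since $u_i\gtrsim1$, we have $G\lesssim\sigma$ and $H\lesssim M\sigma^2$. Hence $LD/M\gtrsim\min\{Y,Y^2\}$ by Lemma 3.1. Put $Z=n/\theta-\sum_iW_i^c$ and $M^c=\max_iW_i^c$. Lemma 3.2 yields

$$\frac Z{M^c}\gtrsim\min\Big\{1,\frac{LD}M\Big\}\gtrsim n^{1-\frac2{1+\beta}}. \tag{5}$$

Now let $u,h,\bar h$ refer to the affine scaling step, and put $\chi=\alpha^2/(1-\alpha)$. By (4), $u_i(\alpha)=u_i(1+\chi h_i\bar h_i)$. Moreover, $\sum_i|h_i\bar h_i|\lesssim\|e\|_u^2\lesssim n$. If $\chi Ln$ is below a small constant, the total load therefore increases by at most $C\chi LnM^c$. So the step stays in $\mathcal N$ as long as $\chi Ln$ is below a small constant times $\min\{1,Z/M^c\}$. By (5), this gives the bound on $\alpha_p$. For large $n$ that bound exceeds (2), so the step is accepted. □

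The next iteration again starts at a boundary point, so (4) gives the following result.

**Theorem 3.4** *Let $\tau\ge2$ be fixed, let $n$ be sufficiently large, and let $q=1+\beta\log n$ with $0\le\beta\le1$. From a boundary point $(x^0,s^0)$, Algorithm SR-PC reduces the gap to any $\epsilon\le(x^0)^Ts^0/2$ in*

$$\mathcal O\Big(n^{\frac1{1+\beta}}\sqrt{\log n}\,\log\frac{(x^0)^Ts^0}{\epsilon}\Big)$$

*iterations. It never takes an SR predictor step.*

## 4 A Family of Hard LO Problems

Fix $\delta\in(0,1)$ and let $0\le\beta\le1-\delta$. Fix an integer $\nu\ge3$ such that $\kappa:=\log(\nu-1)/\log\nu\ge1-\delta$. Put

$$T=n^{-\delta/10},\qquad \eta=T^{\delta/3},\qquad d=Tn^{-\frac\beta{1+\beta}},\qquad \lambda_*=\eta d,\qquad N=\Big\lfloor\frac{\lambda_*\sqrt n}{L}\Big\rfloor .$$

The numbers $T$, $\eta$ and $\eta^{1-\kappa}$ are fixed negative powers of $n$, so they absorb every fixed power of $L$. Since $\eta T\ge n^{-\delta/5}$ and $\frac\beta{1+\beta}\le\frac12-\frac\delta4$, we have $\lambda_*\sqrt n\ge n^{\delta/20}$. In particular, $N\to\infty$.

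### 4.1 The Positions of the Blocks

Let $J$ be the largest integer with $\nu^J\le n^{\beta/(1+\beta)}$. Let $\mathcal K$ consist of the numbers $jd$, where $0\le j<\nu^J$ is an integer that has no digit $\nu-1$ in base $\nu$. Then $0\in\mathcal K\subset[0,T-d]$, distinct points of $\mathcal K$ are at least $d$ apart, and

$$|\mathcal K|=\nu^{J\kappa}\gtrsim n^{\frac\beta{1+\beta}-\frac\delta2}. \tag{6}$$

Define the $\eta$-Lipschitz function

$$\lambda(t)=\lambda_*+\eta\,\mathrm{dist}(t,\mathcal K).$$

The problem has two kinds of *blocks* of constraints. We place an *oscillator* at each point of $\mathcal K$. We place a *gate* at each term not exceeding $T$ of the sequence $a_0=0$, $a_{j+1}=a_j+\lambda(a_j)$. For a block $B$ at position $a_B$, let

$$\lambda_B=\lambda(a_B)\le T,\qquad I_B=[a_B,a_B+\lambda_B],\qquad r_B=r_B(t)=\lambda_B+|t-a_B| .$$

The intervals of the gates cover $[0,T]$. All intervals $I_B$ lie in $[0,2T]$, and almost every point belongs to at most two of them.

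**Lemma 4.1** *For $t\in[0,T]$ and every block $B$ we have $\lambda(t)\le\lambda_B+\eta r_B$ and $\lambda(t)\le r_B\le1$. Moreover,*

$$\sum_B\frac{\lambda_B}{r_B}\lesssim L,\qquad \sum_B\frac{\lambda_B}{r_B^2}\lesssim\frac1{\lambda(t)},\qquad \sum_B\frac{\lambda_B}{\max\{r_B,\lambda_B/\eta^2\}}\lesssim L\eta^{1-\kappa}.$$

**Proof:** The bounds on $\lambda(t)$ follow from the Lipschitz property, and $r_B\le2T$. For $t'\in I_B$ we have $\lambda(t)+|t-t'|\le2r_B$. So the first two sums are bounded by constant multiples of the integrals of $(\lambda(t)+|t-t'|)^{-1}$ and $(\lambda(t)+|t-t'|)^{-2}$ over $t'\in[0,2T]$.

For the third sum, consider the blocks whose denominator lies in $[r,2r)$. Their intervals lie within distance $2r$ of $t$. They also lie within distance $2\lambda_B/\eta\le4\eta r$ of $\mathcal K$.

Choose integers $i\le j$ with $d\nu^i\asymp\eta r$ and $d\nu^j\asymp r$. By the digit condition, each half-open cell of the grid $d\nu^j\mathbb Z$ contains at most $(\nu-1)^{j-i}\asymp\eta^{-\kappa}$ cells of the grid $d\nu^i\mathbb Z$ that meet $\mathcal K$. Only a bounded number of the larger cells are relevant. Hence the intervals under consideration have total length $\lesssim\eta^{1-\kappa}r$. Summing over the $\mathcal O(L)$ dyadic values of $r$ completes the proof. □

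### 4.2 The Constraints and the Starting Point

We give the coordinates of $x$ as affine functions of free variables. The image of this affine map is the set $\{x:Ax=b\}$. One free variable, the *clock* $t$, is shared. Every other variable belongs to one block or to one reservoir coordinate.

* **Clock coordinates.** There are $n_1=\lfloor n/2\rfloor$ coordinates equal to $1-t$.

* **Gates.** A gate $B$ has one variable $z$. It has $k_B=\lceil n\lambda_B^2/L^2\rceil\asymp n\lambda_B^2/L^2$ copies of each of the two coordinates
$$x_\pm=z\pm(t-a_B)/\lambda_B .$$

* **Oscillators.** An oscillator $B$ has two variables $z_0,z_1$. Put
$$\xi=\frac{2N(t-a_B)}{\lambda_*},\qquad \ell_j(\xi)=100(2j\xi-j^2),$$
and let $J_0=\{0,2,\dots,2N\}$ and $J_1=\{0,1,\dots,2N\}$. For $p=0,1$, *polygon* $p$ consists of the coordinates $z_p-\ell_j(\xi)$ with $j\in J_p$. There is one further coordinate, the *probe*
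$$x_P=100+z_1-z_0 .$$

* **Reservoir.** Each of the remaining $n_2$ coordinates is a free variable of its own.

A block has at most $n\lambda_B$ coordinates. So the total number $n_3$ of block coordinates is at most $4Tn$, and $n_2\ge n/4$.

For an oscillator let

$$F_p(\xi)=\max_{j\in J_p}\ell_j(\xi)=100\big(\xi^2-\mathrm{dist}(\xi,J_p)^2\big).$$

Then $0\le F_1-F_0\le100$. The difference is $100$ at the odd integers of $[0,2N]$. It vanishes at the even integers and outside $[0,2N]$.

The starting point has $t=0$, and the block variables are chosen so that the smallest coordinate of each gate and of each polygon equals $1$. Every probe then equals $100$. The reservoir coordinates are set to $1$.

We choose $s^0$ so that $x_i^0s_i^0$ equals $1$ on the blocks, $U$ on the clock coordinates and $V\in(0,1)$ on the reservoir, where

$$n_1U+n_2V+n_3=\frac n\theta=n_1U^{-L/2}+n_2V^{-L/2}+n_3 .$$

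Such values exist. For $V\in(0,1]$ the first equation determines $U$, with $4\le U\lesssim1$. The right-hand expression is at most $n$ for $V=1$, and it tends to infinity as $V\to0$.

Finally we set $c=s^0$ and $y^0=0$. The starting point is a boundary point with $\theta\mu_g=1$. All of its loads are at most $4/\theta$, and the loads of the block coordinates equal $1$. By (1), copies of a coordinate keep equal dual slacks throughout the run, and we consider only points with this property.

### 4.3 Properties of the Blocks

**Lemma 4.2** *Consider a strictly feasible point with $x_is_i\le2$ on all block coordinates. Then the smallest coordinate of each gate and of each polygon is at most $5$, and $s_i\le3$ on all block coordinates. Every probe satisfies*

$$|x_P-100-(F_1(\xi)-F_0(\xi))|\le5 .$$

**Proof:** The vector $s-s^0$ is orthogonal to the direction of each free variable. So in a gate, $s_++s_-$ keeps its initial value, which lies in $[1,2]$. Hence the smaller coordinate is at most $4$.

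In an oscillator, let $\zeta_p$ be the smallest coordinate of polygon $p$, and let $S_p$ be the sum of its dual slacks. On either side of $\xi$, the successive coordinates of the polygon are at least $\zeta_p+100l^2$ for $l=0,1,\dots$. Thus

$$\sum_{i\in\text{polygon }p}\frac1{x_i}\le\frac2{\zeta_p}+0.04,\qquad S_p\le\frac4{\zeta_p}+0.08 . \tag{7}$$

The quantities $S_0-s_P$ and $S_1+s_P$ are constant. Initially $1\le S_p\le2.04$ and $s_P=0.01$. Hence $S_0\ge0.99$, and (7) gives $\zeta_0\le5$. Now

$$x_P=100+F_1-F_0+\zeta_1-\zeta_0\ge95,$$

so $s_P\le0.03$. Therefore $S_1\ge0.97$ and $\zeta_1\le5$. The two conserved quantities also give $S_0,S_1\le3$. □

We call an oscillator $B$ *running* if $|t-a_B|<2\lambda_*$. A gate is never called running. Let $\Pi_B$ be the projection, orthogonal for $\langle\cdot,\cdot\rangle_u$, onto the vectors $\Delta x/x$ obtained by moving only the variables of $B$. A subscript $B$ on $h$, $h^0$ or $f$ denotes restriction to the block.

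**Lemma 4.3** *In addition to the assumptions of Lemma 4.2, suppose that $t\in[0,T]$ and that $x_is_i\asymp u_i\asymp1$ on the blocks. Then the operator norm of $\Pi_B$ for the maximum norm is $\lesssim1$. Furthermore, there is a direction $h^0=\Delta x/x$ with $\Delta t=1$, vanishing on the reservoir, such that*

$$\sum_B\|h_B^0\|_u^2\lesssim\frac nL,\qquad \|h_B^0\|_\infty\lesssim\frac1{r_B}\quad\text{if $B$ is not running}.$$

**Proof:** By Lemma 4.2, $x_i\gtrsim1$ on the blocks. For a gate, the range of $\Pi_B$ is spanned by the vector with entries $1/x_i$. Its $2k_B$ entries are $\lesssim1$, and at least $k_B$ of them are $\gtrsim1$. This gives the norm bound.

For an oscillator, the range is spanned by the two vectors that correspond to $z_0$ and $z_1$. Both have 1-norm $\lesssim1$ by (7). Each has an entry of at least $1/5$ at a coordinate where the other vanishes. So their Gram matrix has a bounded inverse, and the norm bound follows.

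We now define $h^0$. In a gate, move $z$ so that the smaller coordinate stays fixed. The other coordinate is $\gtrsim r_B/\lambda_B$, and it changes at a rate of absolute value $2/\lambda_B$. Hence $\|h_B^0\|_\infty\lesssim1/r_B$ and $\|h_B^0\|_u^2\lesssim k_B/r_B^2$.

In an oscillator, let $j^*\in J_1$ be nearest to $\xi$, and move both $z_0$ and $z_1$ at the rate of $\ell_{j^*}(\xi)$. The probe and the coordinates with index $j^*$ stay fixed. Consider a coordinate with index $j$, where $l=|j-j^*|\ge1$, and put $\omega=\mathrm{dist}(\xi,[0,2N])$. This coordinate is at least

$$F_1-\ell_j-100\ge100\big(l(l+\omega-1)-1\big).$$

It is also $\gtrsim1$, so it is $\gtrsim l(l+\omega)$. Its rate of change has absolute value $400lN/\lambda_*$. The corresponding entry of $h^0$ therefore has absolute value $\lesssim N/(\lambda_*(l+\omega))$.

If $B$ is not running, then $\mathrm{dist}(t,I_B)\ge r_B/3$, and so $\omega\gtrsim Nr_B/\lambda_*$. This gives $\|h_B^0\|_\infty\lesssim1/r_B$ and $\|h^0_B\|_u^2\lesssim N/r_B^2$. If $B$ is running, then summing over $l$ gives $\|h_B^0\|_u^2\lesssim N^2/\lambda_*^2\lesssim N^2/r_B^2$.

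In all cases

$$\|h_B^0\|_u^2\lesssim\frac{n\lambda_B^2}{L^2r_B^2}\le\frac n{L^2}\cdot\frac{\lambda_B}{r_B},$$

and Lemma 4.1 bounds the sum. □

## 5 The Lower Bound

We run Algorithm SR-PC on the problem of Section 4. By Theorem 3.3, it alternates corrector steps from boundary points with longest affine scaling steps. A *visited point* is the starting point or the end point of a step of either kind. For a block $B$ put

$$W_B=\sum_{i\in B}W_i,\qquad \rho_B=\max_{i\in B}\rho_i .$$

**Definition 5.1** *A visited point is regular if $0\le t\le T$ and the following conditions hold.*

*R.1 We have $\frac12\le\theta\mu_g\le1$, and $u_i\le2$ on the blocks. The loads of the clock and reservoir coordinates are within a factor $2$ of their initial values.*

*R.2 For every block, $W_B\le L^3n\lambda_B$.*

*R.3 For every block, $\rho_B\le L^5/r_B(t)$.*

The starting point is regular. At a regular point Lemmas 4.2 and 4.3 apply. Moreover, $2\le u_i\lesssim1$ on the clock coordinates, and $W_i,\rho_i\lesssim1$ outside the blocks.

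### 5.1 A Single Step

**Lemma 5.2** *Condition R.2 implies $\rho_B\le\eta^2/\lambda_B$. At a regular point we also have*

$$\lambda(t)\rho_B\le2\eta L^5,\qquad \sum_BW_B\rho_B\le n,\qquad R\lesssim n .$$

**Proof:** In a gate every load occurs $k_B$ times, so R.2 gives $W_i\lesssim L^5/\lambda_B$. Thus

$$\lambda_B\rho_B\lesssim L^5\lambda_B^{1-\beta}\le L^5T^\delta=L^5\eta^3 .$$

In an oscillator,

$$\lambda_*\rho_B\lesssim L^3\lambda_*(n\lambda_*)^\beta=L^3(\eta T)^{1+\beta}\le L^3\eta^3 .$$

This proves the first claim. The bound on $\lambda(t)\rho_B$ now follows from $\lambda(t)\le\lambda_B+\eta r_B$ and R.3.

We also have $\rho_B\le L^5/\max\{r_B,\lambda_B/\eta^2\}$. By R.2 and Lemma 4.1,

$$\sum_BW_B\rho_B\lesssim L^9\eta^{1-\kappa}n=o(n).$$

The coordinates outside the blocks contribute $\lesssim n$ to $R$. □

**Lemma 5.3** *A step of size $\alpha$ from a regular point has the following properties.*

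*(a) $\Delta t\asymp1$. In particular, the clock increases.*

*(b) $|h_i|+|\bar h_i|\lesssim1$ outside the blocks, and $|h_i|+|\bar h_i|\lesssim\rho_B+1/r_B$ in every block $B$ that is not running.*

*(c) $\alpha\lesssim\lambda(t)$.*

*(d) If the step is a corrector step and $\mathrm{dist}(t,\mathcal K)\ge2\lambda_*$, then $\alpha\gtrsim\lambda(t)/L^4$.*

**Proof:** Let $\hat h=h^0-\sum_B\Pi_Bh^0$. The space $\{\Delta x/x:A\Delta x=0\}$ is the orthogonal sum of the reservoir coordinates, the ranges of the $\Pi_B$, and the line through $\hat h$. Hence

$$\Delta t=\frac{\langle\hat h,f\rangle_u}{\|\hat h\|_u^2},\qquad h_B=\Pi_Bf_B+\Delta t\,(h_B^0-\Pi_Bh_B^0). \tag{8}$$

On the clock coordinates, $\hat h_i=-1/(1-t)$ and $-1\le f_i\le-\frac12$. So these coordinates contribute $\asymp n$ to both the numerator and the denominator. By Lemma 4.3, the blocks contribute $\lesssim n/L$ to the denominator. By (3) and Lemmas 2.1 and 5.2, $\|f\|_u^2\lesssim n+R\lesssim n$. So the contribution of the blocks to the numerator has absolute value $\lesssim n/\sqrt L$. This proves (a).

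Part (b) follows from (8), Lemma 4.3 and $\bar h=f-h$, together with $h_i=f_i$ on the reservoir.

For (c), take a gate $B$ with $t\in I_B$, so that $\lambda_B\asymp\lambda(t)$. Its coordinates satisfy $x_\pm\le7$ and $x_+h_+-x_-h_-=2\Delta t/\lambda_B$. Hence one of them has $|h_i|\gtrsim1/\lambda_B$. On the other hand, $|h_i+\bar h_i|\le1+\rho_B=o(1/\lambda_B)$. So one of $-h_i$ and $-\bar h_i$ is $\gtrsim1/\lambda_B$, and positivity of the new point gives (c).

In case (d) no block is running. By (b) and Lemmas 4.1 and 5.2, we have $G\lesssim1/\lambda(t)$ and

$$H\lesssim n+\sum_BW_B\rho_B^2+L^3n\sum_B\frac{\lambda_B}{r_B^2}\lesssim\frac{L^3n}{\lambda(t)} .$$

Since $R\ge n$, Lemma 3.1 proves (d). □

By (a) and (c), $\lambda(t)$ changes by a factor $1+\mathcal O(\eta)$ along a step. Consider an initial part of the run in which all steps start at regular points. Those of its steps whose clock range meets a given interval $Q$ satisfy

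$$\alpha\lesssim\sup_Q\lambda,\qquad \sum\alpha\lesssim|Q|+\sup_Q\lambda . \tag{9}$$

In particular, the sum of all its step sizes is $\lesssim T$.

We call a step *far from $B$* if $r_B\ge L\lambda_B$ at its start, and *near $B$* otherwise.

**Lemma 5.4** *For a step of size $\alpha$ from a regular point, every coordinate satisfies*

$$\frac{u_i(\alpha)}{u_i}\le1+2\alpha(1+\rho_i)-\frac12\alpha^2h_i^2, \tag{10}$$

*and the same holds for every smaller step size. Moreover,*

$$\sum_i\max\{W_i-W_i(\alpha),0\}\lesssim Ln\alpha . \tag{11}$$

*If the step is far from $B$, then for $i\in B$*

$$\log\frac{u_i(\alpha)}{u_i}\ge\frac12\alpha\gamma\rho_i-CE_B,\qquad E_B:=\alpha+\alpha^2(\rho_B^2+r_B^{-2}). \tag{12}$$

*In an initial part of the run whose steps start at regular points, the sum of $E_B$ over the steps far from $B$ is $\lesssim1/L$.*

**Proof:** By Lemmas 5.2 and 5.3(c), $\alpha(1+\rho_i)=o(1)$ for all $i$. The denominator in (4) lies in $[1-\alpha,1]$, and

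$$h_i\bar h_i=h_i(f_i-h_i)\le\tfrac12(1+\rho_i)^2-\tfrac12h_i^2 .$$

This gives (10). It follows that $W_i(\alpha)\ge W_i-L\alpha W_i(1+\rho_i)$, so (11) follows from $R\lesssim n$.

For a far step, $B$ is not running and $\alpha\lesssim\lambda_B+\eta r_B\lesssim r_B/L$. Thus $E_B=o(1)$. By (4) and Lemma 5.3(b), $u_i(\alpha)/u_i\ge1+\alpha\gamma\rho_i-CE_B$. Taking logarithms gives (12).

By Lemma 5.2 and R.3,

$$E_B\lesssim\alpha\Big(1+\frac{\eta L^{10}}{r_B}+\frac{\lambda_B}{r_B^2}\Big).$$

Along a far step, $r_B$ changes by a factor $1+o(1)$, and the clock advances by $\asymp\alpha$. So the sum over the far steps is bounded by a constant times the integral of the bracket over $\{t\in[0,2T]:r_B(t)\ge L\lambda_B/2\}$. This integral is $\lesssim T+\eta L^{11}+1/L\lesssim1/L$. □

### 5.2 Regularity Is Preserved

The next proof uses both step size rules of the algorithm. The longest predictor step leaves no budget unused, so a block can gain only the load that other coordinates lose while the clock passes it. The long corrector steps then make $\rho_B$ decay once the block has been passed.

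**Lemma 5.5** *Every visited point that precedes the first one with $t>T$ is regular.*

**Proof:** We use induction. Consider a visited point with clock value $t\le T$, all of whose predecessors are regular.

*Condition R.1.* The step sizes so far sum to $\mathcal O(T)$. By (4), $1-\mathcal O(T)\le\theta\mu_g\le1$. Outside the blocks, (4) and Lemma 5.3(b) show that $\log u_i$ changes by $\mathcal O(\alpha)$ per step. So these loads have changed by a factor $\exp(\mathcal O(LT))=1+o(1)$.

For a block coordinate, consider the last earlier point at which $u_i\le1$. It exists because $u_i=1$ at the start. By (10), the step from that point ends with $u_i\le1+o(1)$. Every later step starts with $\rho_i\le1$, so it multiplies $u_i$ by at most $1+4\alpha$. Hence $u_i\le1+o(1)$.

*Condition R.2.* Fix a block $B$. By (12) and the last statement of Lemma 5.4, any sequence of consecutive steps far from $B$ multiplies $W_B$ by at most a constant. Since the clock increases, the steps near $B$ are consecutive. Up to the start of the first of them, $W_B\lesssim n\lambda_B$, because initially $W_B$ is the number of coordinates of $B$. This settles the case in which no near step has occurred.

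Otherwise, go back to the start of the iteration that contains the first near step. This is a boundary point, so the total load there equals $n/\theta$, and $W_B\lesssim n\lambda_B$ there. By (9), the step sizes from this point to the end of the last near step so far sum to $\lesssim L\lambda_B$. By (11), the coordinates outside $B$ lose a total load $\lesssim L^2n\lambda_B$ during these steps. The total load never exceeds $n/\theta$, so $B$ gains no more than this.

Any remaining steps are far from $B$. Hence $W_B\lesssim L^2n\lambda_B$ at the present point, which proves R.2 for large $n$.

*Condition R.3.* Put $r=r_B(t)$. If $r\le L^2\lambda_B$, then R.2 and Lemma 5.2 give $\rho_B\le\eta^2/\lambda_B\le L^5/r$. If $r>L^2\lambda_B$ and $t<a_B$, then all earlier steps were far from $B$. In this case $W_i\lesssim1$ on $B$, so $\rho_B\lesssim1$ and R.3 holds.

It remains to treat $r>L^2\lambda_B$ and $t>a_B$. Let $Q=[t-r/2,t]$. Every step that starts in $Q$ is far from $B$, and $\sup_Q\lambda\le\lambda_B+\eta r=o(r)$. By (9), the complete iterations that lie within $Q$ advance the clock by $r/2-o(r)$ in total.

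Among these iterations, those that start within $2\lambda_*$ of $\mathcal K$ account for an advance $\lesssim\lambda_*(1+r/d)=\lambda_*+\eta r=o(r)$. In each of the others, Lemma 5.3 shows that the corrector step size is $\gtrsim L^{-4}$ times the advance of the whole iteration. Therefore the steps within $Q$ satisfy

$$\sum\alpha\gamma\gtrsim r/L^4 .$$

For $i\in B$ we have $1/\rho_i=u_i^{(q+1)/2}$, where $1\le(q+1)/2\le L$. So (12) gives

$$\frac1{\rho_i(\alpha)}\ge\Big(\frac1{\rho_i}+\frac{\alpha\gamma}2\Big)\exp(-CLE_B).$$

We iterate this over the steps within $Q$. Since $\sum E_B\lesssim1/L$, we obtain $1/\rho_i\gtrsim r/L^4$ at the present point. This proves R.3 for large $n$. □

### 5.3 The Number of Iterations

**Theorem 5.6** *Let $\tau\ge2$ and $\delta\in(0,1)$. There is an $n_0$ with the following property. For all $n\ge n_0$ and $0\le\beta\le1-\delta$, there are a strictly feasible pair (P), (D) with $n$ primal variables and a boundary point of $\mathcal N$ from which Algorithm SR-PC with $q=1+\beta\log n$ needs more than*

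$$n^{\frac1{1+\beta}-\delta}$$

*iterations to halve the duality gap.*

**Proof:** We use the problem of Section 4, and consider all steps up to and including the one in which the clock passes $T$. By Lemma 5.5 they start at regular points. By (4) and (9), they leave the gap at $1-\mathcal O(T)$ times its initial value. If the clock never passes $T$, there is nothing more to prove.

The proof of R.1, together with (10), shows that $x_is_i\le2$ on the blocks along the whole of each of these steps. So Lemma 4.2 applies at every point of the resulting polygonal path.

Fix an oscillator $B$, and suppose that $k$ steps have a clock range that meets $I_B$. As the clock crosses $I_B$, the number $\xi$ passes through $0,1,\dots,2N$. The probe is at most $105$ at the even values and at least $195$ at the odd values, and it never exceeds $205$. Since the probe is affine along each step, these $k$ steps satisfy

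$$\sum\alpha|h_P|\ge\frac1{205}\sum\alpha|\Delta x_P|\ge\frac{180}{205}N .$$

By (9) their sizes sum to $\lesssim\lambda_*$, and by Lemma 5.2 we have $\rho_P\le\eta^2/\lambda_*$ at their starting points. We take logarithms in (10) and sum. Since $\exp(-3)\le u_P\le2$ at the visited points, we obtain

$$\frac12\sum\alpha^2h_P^2\le3+\log2+2\sum\alpha(1+\rho_P)\lesssim1 .$$

The Cauchy-Schwarz inequality now gives $k\gtrsim N^2$.

Each of these steps advances the clock by $\lesssim\lambda_*=\eta d$, so no step is counted for two oscillators. By (6), the total number of steps is at least a constant times

$$|\mathcal K|N^2\gtrsim n^{\frac\beta{1+\beta}-\frac\delta2}\cdot\frac{(\eta T)^2\,n^{1-\frac{2\beta}{1+\beta}}}{L^2}\ge\frac{n^{\frac1{1+\beta}-\frac{9\delta}{10}}}{L^2}.$$

An iteration consists of two steps, so the theorem follows for large $n$. □

For fixed $\tau$, let $\mathcal I(n,q)$ be the largest number of iterations that Algorithm SR-PC needs to halve the gap, taken over all problems with $n$ variables and all boundary starting points. Theorems 3.4 and 5.6 are uniform in $\beta$, and they give the following corollaries.

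**Corollary 5.7** *For every fixed $\beta\in[0,1)$ we have $\mathcal I(n,1+\beta\log n)=n^{1/(1+\beta)+o(1)}$.*

**Corollary 5.8** *Let $1\le q(n)\le1+\log n$. Then $\mathcal I(n,q(n))\le n^{1/2+o(1)}$ if and only if $q(n)/\log n\to1$. If $q(n)=o(\log n)$, then $\mathcal I(n,q(n))=n^{1+o(1)}$.*

**Remark 5.9** *The lower bound uses only two facts about the corrector step size: the step ends in $\mathcal N$, and it satisfies the first estimate of Lemma 3.1. So Theorem 5.6 also holds for every inexact line search with these two properties, provided that the predictor is the longest affine scaling step.*

## 6 Conclusion

For $q=1+\beta\log n$ with fixed $\beta<1$, the exponent $1-\beta/2$ in the bound of Salahi and Terlaky can be replaced by $1/(1+\beta)$, and by nothing smaller. Within their family, a barrier degree of $(1-o(1))\log n$ is therefore necessary and sufficient for halving the gap in $n^{1/2+o(1)}$ iterations. For large $n$, the SR predictor step is never used once the algorithm has reached the boundary of its neighborhood.

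The lower bound concerns one halving of the gap, on problems with real data, from a boundary point. It does not cover the endpoint $\beta=1$ or starting points on the central path. It also leaves open the exact logarithmic factors, and whether the same cost can be forced in many successive halvings.

## References

[1] W. Ai and S. Zhang. An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. *SIAM J. on Optimization*, **16** (2005), 400-417.

[2] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. on Applied Algebra and Geometry*, **2** (2018), 140-178.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[4] A. Deza, E. Nematollahi, and T. Terlaky. How good are interior point methods? Klee-Minty cubes tighten iteration-complexity bounds. *Math. Programming*, **113** (2008), 1-14.

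[5] N.K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, **4** (1984), 373-395.

[6] S. Mizuno, M.J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Mathematics of Operations Research*, **18** (1993), 964-981.

[7] J. Peng, C. Roos, and T. Terlaky. *Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms.* Princeton University Press, Princeton, NJ, 2002.

[8] J. Peng, T. Terlaky, and Y.B. Zhao. A predictor-corrector algorithm for linear optimization based on a specific self-regular proximity function. *SIAM J. on Optimization*, **15** (2005), 1105-1127.

[9] F.A. Potra. A superlinearly convergent predictor-corrector method for degenerate LCP in a wide neighborhood of the central path with $O(\sqrt nL)$-iteration complexity. *Math. Programming*, **100** (2004), 317-337.

[10] M.J.D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Math. Programming*, **62** (1993), 153-197.

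[11] M. Salahi and T. Terlaky. Adaptive large neighborhood self-regular predictor-corrector IPMs for LO. AdvOl-Report No. 2004/7, Advanced Optimization Laboratory, McMaster University, 2004.

[12] M.J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, **62** (1996), 233-252.

[13] S.J. Wright. *Primal-Dual Interior-Point Methods.* SIAM, Philadelphia, 1997.
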